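# Dual Pricing in Smooth Semi-infinite Linear Programming: Gaussian Rules, Chebyshev Spaces and Ovaloids

Claude

*Autonomous unpublished manuscript*

**Abstract**

A semi-infinite linear program has the dual pricing property if its dual solutions give the exact change in the optimal value under small perturbations of the right hand side. We study this property for programs with a Slater point and smooth data on a compact manifold with corners, in any constraint space between $C^\infty$ and $C^2$. When the optimal set is nonempty and bounded, we prove that dual pricing is equivalent to three explicit conditions on one optimal slack. They generalize the defining properties of a Gaussian quadrature rule. We then consider programs with a bounded feasible set that have dual pricing for every objective, as finite linear programs do. If the index set is connected and has dimension at least two, no feasible point of such a program has two active interior indices. For connected index sets of positive dimension without boundary we obtain a complete classification: either the data span an extended Chebyshev space of order three on a circle, or the normalized constraints parametrize an ovaloid.

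**Keywords.** Semi-infinite programming; Dual pricing property; Gaussian quadrature; Chebyshev space.

## 1 Introduction

Basu, Martin and Ryan [1] introduced the dual pricing property in order to find out how much of the sensitivity analysis of linear programming survives when there are infinitely many constraints. They proved that the property always holds for perturbations in the span of the data, and they gave sufficient conditions for larger spaces. Zhang [13] obtained these results without Fourier-Motzkin elimination. On a subspace $W$ introduced there, he also characterized the property by an additivity condition on the optimal value function, to be checked in every direction. Other sufficient conditions for the optimal value to be locally affine appear in [6, 7].

These results do not identify the programs that have the property. In this paper we address that question for smooth data and smooth perturbations. The problem is

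$$
(SILP(b))\qquad \inf\ c^Tx\quad\text{subject to}\quad (Ax)(t):=\sum_{j=1}^n a^j(t)x_j\ge b(t),\quad t\in I,
$$

with $n\ge1$. Its optimal value is $OV(b)$. We write $a(t)=(a^1(t),\dots,a^n(t))^T$ and $U=span(a^1,\dots,a^n,b)$. The following assumptions hold throughout.

* The index set $I$ is a compact smooth manifold with corners. Its components may have different dimensions, so boxes, simplices, spheres and finitely many additional constraints are allowed.
* The functions $a^j$ and $b$ belong to $C^\infty(I)$, and the constraint space $Y$ satisfies $C^\infty(I)\subseteq Y\subseteq C^2(I)$.
* There is a Slater point $x^0$, that is, $s^0=Ax^0-b$ is positive on $I$.

Since $Y$ contains the constants and is dense in $C(I)$, its positive linear functionals are the finite nonnegative Borel measures on $I$, which we simply call measures. The dual problem is

$$
(DSILP(Y,b))\qquad \sup\ \int b\,d\mu\quad\text{subject to}\quad \int a\,d\mu=c,\quad \mu\ge0 .
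$$

**Definition 1** ([1]) *Suppose $OV(b)$ is finite. The* dual pricing property *holds if, for each $d\in Y$ with $(SILP(b+d))$ feasible, there are an optimal dual measure $\mu$ and $\hat\epsilon>0$ such that*
$$OV(b+\epsilon d)=\int(b+\epsilon d)\,d\mu=OV(b)+\epsilon\int d\,d\mu\qquad(0\le\epsilon\le\hat\epsilon).$$

The next definition is modeled on the uniform LP duality of Duffin, Jeroslow and Karlovitz [4].

**Definition 2** *The system $Ax\ge b$ has the* uniform dual pricing property *if dual pricing holds for every $c$ with finite optimal value.*

Section 2 characterizes dual pricing for one objective with a nonempty bounded optimal set (Theorems 2 and 3). No uniqueness, finiteness of the active set or second order condition is assumed.

Section 3 treats uniform dual pricing for bounded feasible sets. There are two classical situations in which, for every moment vector, the extremal measure is unchanged by small smooth changes of $b$. One is the Markov-Krein theorem for Chebyshev systems [10]. The other is Jensen's inequality, where the extremal measure is a point mass. Theorems 4 and 5 are converses. On a closed connected manifold, the bounded versions of these two situations are the only systems with uniform dual pricing. Section 4 gives examples, including two that show the limits of these theorems.

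We use the following classical result; see [2, 8].

**Theorem 1** *Consider a semi-infinite linear program with a compact metric index set, continuous data, a Slater point and a finite optimal value. Then there is no duality gap and an optimal dual measure exists.*

The *slack* of a feasible point $x$ is the function $Ax-b$. Its zero set, which may be empty, is called a *contact set*. By Theorem 1, a feasible $x$ and a dual feasible $\mu$ are both optimal exactly when $\mu$ is supported in the contact set of $x$.

For a contact set $Z$, let $K(Z)$ be the convex cone generated by $a(Z)$, with $K(\emptyset)=\{0\}$. If $Z$ is the contact set of $x$, then $A(x^0-x)>0$ on $Z$. Hence $K(Z)$ is closed and consists of the vectors $\int a\,d\mu$ with $\mu$ supported in $Z$.

Every point of $I$ is the center of a chart with coordinates $(\xi,\eta)\in\mathbb R^m\times\mathbb R^l_+$. The connected components of the sets of points with given $(m,l)$ are the *strata* of $I$. There are finitely many of them. We write $m(t)$ for the dimension of the stratum through $t$. Derivatives along that stratum are called *tangential*, and $\nabla f(t)$ is the tangential gradient. Finally, $\|\cdot\|$ is a $C^2$ norm and $C$ denotes a positive constant that may change from line to line.

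## 2 Smooth constraint spaces

We begin with the ways in which a slack will be allowed to vanish.

**Definition 3** *A smooth function $s\ge0$ on $I$ is* nondegenerate *if each of its zeros is the center of a chart in which $q/C\le s\le Cq$, where either*

*(P) $m\ge1$ and $q=|\xi|^2+\eta_1+\dots+\eta_l$, or*

*(E) $q$ is the sum of some, possibly none, of the monomials $\eta_i$ and $\eta_i\eta_j$ with $i<j$.*

*Zeros of type (P) are called* nodes.

The nodes are the isolated points of the zero set $Z$ that lie on strata of positive dimension. They form a finite set $P(Z)$. The remainder $E(Z)=Z\setminus P(Z)$ is a closed union of strata.

**Lemma 1** *(i) Let $q$ be of type (P) or (E) on $Q=\{|\xi|\le r,\ \eta\ge0,\ \sum\eta_i\le r\}$. Let $f\in C^2$ be nonpositive wherever $q=0$, and in case (P) let $\nabla f(0)=0$. Then $f\le C\|f\|q$ on $Q$.*

*(ii) Let $s$ be nondegenerate with zero set $Z$. If $f\le0$ on $Z$ and $\nabla f=0$ at all nodes, then $f\le C\|f\|s$ on $I$. If the gradient condition is omitted at one node, the inequality holds outside any given neighborhood of that node.*

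**Proof:** Case (P) of (i) is Taylor's formula. In case (E), fix $\xi$ and let $\eta$ maximize $g=f-Mq$ over the simplex, where $M$ is a large multiple of $\|f\|>0$.

If $\eta_i$ occurs in $q$, then $\partial g/\partial\eta_i<0$, so $\eta_i=0$ at the maximizer. If $\eta_i\eta_j$ occurs in $q$, then the second derivative of $q$ in the direction $e_i-e_j$ is $-2$. Thus $g$ is strictly convex in that direction, and $\eta_i\eta_j=0$ at the maximizer. Hence $q=0$ there, and $\max g\le0$. This shifting argument is that of Motzkin and Straus [12].

Part (ii) follows from (i) by compactness. □

For a slack $s$ with contact set $Z$, consider the following conditions.

* **(G1)** $c$ lies in the relative interior of $K(Z)$.
* **(G2)** $s$ is nondegenerate.
* **(G3)** The tangential partial derivatives of $a$ at all the nodes are linearly independent modulo $span\,a(Z)$.

Equivalently, (G3) says that the gradients $\nabla(Ay)$ at the nodes can be prescribed arbitrarily while keeping $Ay=0$ on $Z$.

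**Theorem 2** *Suppose the slack of a feasible point $x^*$ satisfies (G1)–(G3). Then $x^*$ is optimal, and there is $\delta>0$ such that*
$$OV(b+d)=OV(b)+\max\Big\{\int d\,d\mu\ \Big|\ \mu\text{ optimal for }(DSILP(Y,b))\Big\}\tag{1}$$
*for all $d\in C^2(I)$ with $\|d\|\le\delta$. In particular, the dual pricing property holds.*

**Proof:** Optimality follows from $c\in K(Z)$. If $Z=\emptyset$, then $c=0$, the only optimal measure is zero, and (1) is clear. Otherwise put $L=span\,a(Z)$ and consider
$$\min\ c^Ty\quad\text{subject to}\quad Ay\ge d\text{ on }Z.\tag{2}$$
We may restrict $y$ to $L$. Since $A(x^0-x^*)>0$ on $Z$, problem (2) has a Slater point and its value is at most $C\|d\|$.

By (G1) there is $\rho>0$ with $c-\rho e\in K(Z)$ for all unit vectors $e\in L$. These vectors are represented by measures on $Z$ of bounded mass, again because $A(x^0-x^*)>0$ on $Z$. Taking $e=y/|y|$ gives $c^Ty-\rho|y|\ge-C\|d\|$ for every feasible $y\in L$. So (2) has an optimal solution with $|y|\le C\|d\|$.

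By Theorem 1, $c^Ty=\int d\,d\mu$ for a measure $\mu$ on $Z$ with $\int a\,d\mu=c$. This measure is optimal for $(DSILP(Y,b))$.

By (G3) we can add to $y$ a vector in $L^\perp$, of length at most $C\|d\|$, so that $\nabla(d-Ay)=0$ at the nodes. This changes neither $c^Ty$ nor the values of $Ay$ on $Z$. Lemma 1 gives $d-Ay\le C\|d\|s\le s$ when $\|d\|$ is small. Thus $x^*+y$ is feasible for $(SILP(b+d))$ and has value $OV(b)+\int d\,d\mu$. Weak duality, applied to each optimal measure, completes the proof of (1). □

The converse requires more work, because the zero set of a smooth slack can a priori be any closed set.

**Theorem 3** *Suppose the optimal set is nonempty and bounded, and let $x^*$ lie in its relative interior. Then the dual pricing property holds if and only if $s=Ax^*-b$ satisfies (G1)–(G3).*

**Proof:** Only necessity remains. Assume dual pricing, and let $Z$ be the zero set of $s$. By the Slater condition, Definition 1 applies to a small positive multiple of every smooth $d$.

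*Step 1: two estimates.* Suppose $c^Ty=0$ and $Ay\ge-Ms$ with $M>0$. Then $x^*+y/M$ is optimal. Hence $x^*-\theta y$ is optimal for some $\theta>0$, and so
$$c^Ty=0,\quad Ay\ge-Ms\quad\Longrightarrow\quad |Ay|\le Cs.\tag{3}$$

Next let $d$ be smooth, and suppose the maximum of $\int d\,d\mu$ over the optimal measures is zero. Dual pricing and weak duality give $OV(b+\epsilon d)=OV(b)$ for small $\epsilon>0$. Since the optimal set is bounded, no $y\ne0$ satisfies $Ay\ge0$ and $c^Ty\le0$. The perturbed problem therefore has an optimal solution, which we write as $x^*+\epsilon y$. With $M=1/\epsilon$ we obtain
$$c^Ty=0,\qquad d\le Ay+Ms.\tag{4}$$
If in addition $d\ge0$, then (3) and (4) give
$$d\le Cs.\tag{5}$$

*Step 2: condition (G1).* By Theorem 1, $c\in K(Z)$. If $c$ is on the relative boundary, there is $y$ such that $c^Ty=0$, $Ay\ge0$ on $Z$, and $(Ay)(t)>0$ for some $t\in Z$. Every optimal measure is then supported in $\{Ay=0\}$. A bump function at $t$ supported in $\{Ay>0\}$ violates (5). This proves (G1).

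It follows that there is a finite set $Z_*\subseteq Z$ such that $a(Z_*)$ spans $span\,a(Z)$ and $c$ is a strictly positive combination of $a(Z_*)$. Suppose $d\le0$ on $Z$ and $d=0$ on $Z_*$. Then (4) applies and gives $Ay\ge0$ on $Z_*$. Since $c^Ty=0$, we conclude that
$$d\le Ay+Ms,\qquad Ay=0\text{ on }Z.\tag{6}$$

*Step 3: a finite codimension property.* Let $\mathcal I$ be the space of smooth functions vanishing on $Z$. Let $\mathcal J\subseteq\mathcal I$ consist of those $f$ with $|f|\le Cs$ for some $C$. By (5), every nonnegative element of $\mathcal I$ belongs to $\mathcal J$.

For $d\in\mathcal I$, apply (6) to $d$ and to $-d$, obtaining $y$ and $y'$. Adding the two inequalities and using (3) gives $|A(y+y')|\le Cs$. Therefore
$$d-Ay\in\mathcal J,\qquad Ay=0\text{ on }Z.\tag{7}$$
In particular, $\dim\mathcal I/\mathcal J\le n$.

Call a point *exceptional* if some $f\in\mathcal I$ is not $O(s)$ in any neighborhood of it. There are at most $n$ exceptional points. Otherwise, cutoff functions with disjoint supports would produce $n+1$ elements of $\mathcal I$ independent modulo $\mathcal J$.

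*Step 4: the shape of $Z$.* Let $z$ be a nonisolated point of $Z$. Take a chart centered at $z$ that contains no exceptional point except possibly $z$, and write $\partial=\partial/\partial\xi_i$.

Because $s\ge0$, the function $\partial s$ vanishes on $Z$ in this chart. Hence $|\partial s|\le Cs$ near each zero $z'\ne z$. By Gronwall's inequality, $s$ vanishes near $z'$ on the $\xi_i$-line through $z'$. So all derivatives $\partial^js$ vanish at $z'$, and by continuity they vanish at $z$ as well.

After multiplication by a cutoff function, $\partial s,\dots,\partial^{n+1}s$ thus belong to $\mathcal I$. A nontrivial combination of them belongs to $\mathcal J$. Consequently, for some $r\ge1$,
$$|\partial^rs|\le C\sum_{j=0}^{r-1}|\partial^js|$$
in a small box about $z$. Gronwall's inequality shows that $s$ vanishes on every $\xi_i$-segment of the box that meets $Z$. This holds for each $i$, so $Z$ contains a neighborhood of $z$ in its stratum.

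Let $P$ be the set of isolated points of $Z$ on strata of positive dimension. We have shown that the closed set $E=Z\setminus P$ meets each stratum in an open set. Hence $E$ is a union of strata. At a point of $P$, the coordinate $\xi_1$, suitably cut off, belongs to $\mathcal I$ and is not $O(s)$. So the points of $P$ are exceptional, and $P$ is finite.

*Step 5: conditions (G2) and (G3).* At a point of $P$, let $q$ be the function in (P). After a cutoff it is a nonnegative element of $\mathcal I$, so $q\le Cs$ locally. Lemma 1(i) gives $s\le Cq$.

Near $z\in E$, the set $Z$ has the form $\{(\xi,\eta)\mid supp\,\eta\in\Delta\}$, where $\Delta$ is a family of subsets of $\{1,\dots,l\}$ closed under taking subsets. Let $q$ be the sum of the monomials $\prod_{i\in\sigma}\eta_i$ over the minimal sets $\sigma\notin\Delta$. Its zero set is $Z$, so again $q\le Cs$ locally.

Suppose such a minimal set $\sigma$ has $r\ge3$ elements. Put
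$$d=\chi\cdot\Big[\Big(\sum_{i\in\sigma}\eta_i\Big)^2-(r-1)\sum_{i\in\sigma}\eta_i^2\Big],$$
where the cutoff $\chi\ge0$ equals one near $z$ and vanishes on $Z_*\setminus\{z\}$. At each point of $Z$ some $\eta_i$ with $i\in\sigma$ is zero. So $d\le0$ on $Z$ by the Cauchy-Schwarz inequality, and $d=0$ on $Z_*$. By (6), $d\le f$ for some $f\in\mathcal I$.

On the face $\{\xi=0,\ supp\,\eta\subseteq\sigma\}$, the function $f$ vanishes whenever one of the $\eta_i$, $i\in\sigma$, does. It is therefore divisible there by their product. On the diagonal $\eta_i=\tau$, $i\in\sigma$, we get $r\tau^2=d\le f=O(\tau^r)$, which is impossible. Thus $q$ is of type (E), and Lemma 1(i) gives $s\le Cq$. This proves (G2).

Finally, choose $d\in\mathcal I$ with arbitrary gradients at the nodes. Elements of $\mathcal J$ have zero gradient at the nodes, so (7) proves (G3). □

**Remark 1** *Suppose that $Z$ is finite, the vectors $a(t)$, $t\in Z$, are independent, and the optimal solution is unique. Then (G2), (G3) and Lemma 1 imply $\sum_{t\in Z}(1+m(t))=n$. Under (G1), the optimal measure is thus a positive quadrature rule whose weights and node coordinates are exactly as numerous as the moments it matches, as in Gauss's rule. For finite $Z$, Theorem 2 is essentially Markov's Hermite interpolation argument [10], under nondegeneracy conditions familiar from the reduction approach [2, 8]. The new points are the necessity of the conditions and the treatment of infinite contact sets.*

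**Remark 2** *Under the assumptions of Theorem 3, dual pricing is the same property for all spaces between $C^\infty(I)$ and $C^2(I)$. By (1), it always holds with a radius independent of the direction. The upper end of this range is sharp in the Hölder scale. If there is a node, a cutoff of $|\xi|^{1+\alpha}$ violates (5), so dual pricing fails in $C^{1,\alpha}(I)$ for every $0<\alpha<1$.*

## 3 Dual pricing for all objectives

In this section the feasible set is bounded. Then $Ay\ge0$ only for $y=0$. It follows that $\dim U=n+1$ and $U=range(A)\oplus\mathbb Rs$ for every slack $s$.

Every nonzero $u=Ax-\lambda b\ge0$ in $U$ is a positive multiple of a slack. Indeed, if $\lambda\le0$, then $u-\lambda s^0$ would be a nonzero nonnegative element of $range(A)$. Also, the slacks form a compact set, and the optimal value is a finite continuous function of $c$.

Let $Z(c)$ be the contact set of a point in the relative interior of the optimal set for $c$. It lies in the contact set of every optimal point, and $c\in K(Z(c))$. Complementary slackness gives the following fact.

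> **(C)** If $\mu$ is supported in a contact set $Z$ and $c=\int a\,d\mu$, then $\mu$ is optimal for $c$ and $supp\,\mu\subseteq Z(c)\subseteq Z$.

Taking $\mu$ with support $Z$, we see that every contact set has the form $Z(c)$.

*From here through Theorem 4 we assume uniform dual pricing.* By Theorem 3, every contact set $Z$ satisfies (G3) and is the zero set of a nondegenerate slack $s_Z$. Let $J(Z)\subseteq\mathbb R^n$ be spanned by the values and the tangential derivatives of $a$ on $Z$. By (G3),
$$\dim J(Z)=\dim span\,a(Z)+\sum_{t\in P(Z)}m(t).$$

Call a node $t$ of $Z$ *tied* if $a(t)\in span\,a(Z\setminus\{t\})$. Let $D$ be the set of points that are tied nodes of some contact set, and put
$$\kappa(Z)=\dim J(Z)-\sum_{t\in P(Z)\cap D}m(t).$$
We call $Z$ *full* if $\kappa(Z)=n$, that is, if $J(Z)=\mathbb R^n$ and no node of $Z$ is in $D$.

**Lemma 2** *The set $D$ is countable. For each $r$, the union of the cones $K(Z)$ with $\kappa(Z)\le r$ is contained in a countable union of smooth images of manifolds of dimension at most $r$. In particular, $Z(c)$ is full for almost every $c$.*

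**Proof:** Let $t_1$ be a tied node of $Z$, and put $L=span\,a(E(Z))$. Choose a minimal set of other nodes $t_2,\dots,t_j$ such that
$$a(t_1)+\sum_{i=2}^j\lambda_ia(t_i)\in L$$
for some coefficients $\lambda_i$. These coefficients are nonzero, and $a(t_2),\dots,a(t_j)$ are independent modulo $L$.

Regard the left side as a function of $(t_1,\dots,t_j,\lambda_2,\dots,\lambda_j)$ with values in $\mathbb R^n/L$, where each $t_i$ ranges over its stratum. By (G3), its derivative at the given zero is injective. Zeros with injective derivative are isolated, so there are countably many. There are also only countably many choices of $E(Z)$, of $j$ and of the strata. Hence $D$ is countable.

The set $Z_0=E(Z)\cup(P(Z)\cap D)$ therefore has countably many possibilities. Suppose the remaining nodes lie on the strata $\Sigma_1,\dots,\Sigma_j$. Then $K(Z)$ is contained in the image of the map
$$(v,\lambda,t)\mapsto v+\sum_i\lambda_ia(t_i)\quad\text{on}\quad span\,a(Z_0)\times\mathbb R^j\times\prod_i\Sigma_i.$$
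Since these nodes are not tied, the domain has dimension $\kappa(Z)$. The last assertion follows by taking $r=n-1$. □

Now let $\Sigma$ be the interior of a component of $I$, of dimension $m\ge1$. We assume that $\Sigma$ is not contained in a contact set. This is automatic if $I$ is connected, because no slack is identically zero. Every point of $Z\cap\Sigma$ is then a node of $Z$. By (G3), the number
$$k=\max_Z|Z\cap\Sigma|$$
is at most $n/m$.

The next lemma lets us move one node while the rest of the contact set stays fixed.

**Lemma 3** *Let $Z$ be a contact set, let $t\in(Z\cap\Sigma)\setminus D$, and put $R=Z\setminus\{t\}$. Let $\Omega$ be the component of $\Sigma\setminus R$ containing $t$.*

*(i) $R$ is a contact set, and $\dim J(R)=\dim J(Z)-m-1$.*

*(ii) For every $t'$ in the closure of $\Omega$, some contact set contains $R\cup\{t'\}$.*

*(iii) If $Z$ is full and $t'\in\Omega\setminus D$, then $R\cup\{t'\}$ is a full contact set.*

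**Proof:** (i) Since $t$ is not tied, there is $y$ with $Ay=0$ on $R$ and $(Ay)(t)=1$. By (G3) we may also require $\nabla(Ay)=0$ at the nodes. Lemma 1 gives $-Ay\le Cs_Z$. For small $\epsilon>0$, the function $s_Z+\epsilon Ay$ is therefore a slack with zero set $R$. The dimension formula follows from (G3).

(ii) By compactness of the set of slacks, the points $t'$ with the stated property form a closed set. It suffices to show that they form an open subset of $\Omega$.

Suppose $t_*\in\Omega$ and $R\cup\{t_*\}$ lies in a contact set $Z'$. By (G3), choose $g_1,\dots,g_m\in range(A)$ that vanish on $Z'$, have zero gradient at the nodes other than $t_*$, and satisfy $\partial_ig_j(t_*)=\delta_{ij}$. Consider
$$u=s_{Z'}+\sum_j\beta_jg_j+\gamma s_R.$$
Since $s_R(t_*)>0$, the linear equations $u(t')=0$, $\nabla u(t')=0$ determine $(\beta,\gamma)$ for $t'$ near $t_*$. Moreover $(\beta,\gamma)\to0$ as $t'\to t_*$.

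On a fixed small coordinate ball about $t_*$, the function $u$ is then strictly convex with minimum value zero. In particular $\gamma s_R(t_*)=u(t_*)\ge0$, so $\gamma\ge0$. Outside the ball, Lemma 1 gives $|g_j|\le Cs_{Z'}$, so $u\ge s_{Z'}/2$ there. Thus $u$ is nonzero and nonnegative, and it vanishes on $R\cup\{t'\}$.

(iii) Let $Z'$ be a contact set containing $R\cup\{t'\}$. By (i), $R'=Z'\setminus\{t'\}$ is a contact set with $\dim J(R')\le n-m-1=\dim J(R)$. Hence $J(R')=J(R)$.

Write $s_R-s_{R'}=Ay$. Both slacks vanish on $R$ together with their tangential gradients, so $y\perp J(R)=J(R')$. Therefore $s_R$ vanishes on $R'$, and $R'=R$. By (i), $\dim J(Z')=n$, and no node of $Z'$ is in $D$. □

**Lemma 4** *Suppose $k\ge1$. There is a contact set $R$, disjoint from $\Sigma$, such that $\dim J(R)=n-k(m+1)$ and $R\cup S$ is a full contact set for every $k$-element set $S\subset\Sigma\setminus D$. The space*
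$$V=\{u\in U\mid u=0\text{ and }\nabla u=0\text{ on }R\}$$
*has dimension $k(m+1)+1$. For every $S\subset\Sigma$ with $|S|\le k$:*

*(i) some nonnegative $v_S\in V$ vanishes in $\Sigma$ exactly on $S$ and has positive definite Hessians there;*

*(ii) the values and gradients on $S$ of an element of $V$ can be prescribed arbitrarily.*

**Proof:** We first find a full contact set with $k$ points in $\Sigma$. Let $Z\cap\Sigma=\{t_1,\dots,t_k\}$ and $s_Z=Ax^*-b$. Choose disjoint coordinate neighborhoods $O_i\subset\Sigma$ of the $t_i$. By (G3) there are vectors $y_i$ such that $Ay_i$ vanishes on $Z$, has $\partial_1(Ay_i)(t_i)=1$, and has zero gradient at all other nodes. By Lemma 1, $|Ay_i|\le C_0s_Z$ outside $O_i$ for a constant $C_0$.

Let $\Lambda(c)$ be $c^Tx^*$ minus the optimal value for $c$. This function is continuous, and it equals $\int s_Z\,d\mu$ for every measure $\mu$ optimal for $c$. For $c_\epsilon=\sum_ia(t_i+\epsilon e_1)$, weak duality and Taylor's formula give
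$$\Lambda(c_\epsilon)\le\sum_is_Z(t_i+\epsilon e_1)=O(\epsilon^2),\qquad c_\epsilon^Ty_i=\epsilon+O(\epsilon^2).$$
So the open set of those $c$ with $c^Ty_i>C_0\Lambda(c)$ for all $i$ is nonempty. For such $c$, every optimal measure has positive mass in each $O_i$. By Lemma 2 we can choose such a $c$ with $Z(c)$ full. It has exactly $k$ points in $\Sigma$.

Put $R=Z(c)\setminus\Sigma$. Repeated use of Lemma 3(i) shows that $R$ is a contact set and gives the dimension of $J(R)$.

Consider two $k$-element subsets of $\Sigma\setminus D$, each having one point in each of the same $k$ disjoint coordinate balls. By $k$ applications of Lemma 3(iii), if one of them completes $R$ to a full contact set, so does the other. The space of $k$-element subsets of $\Sigma$ is connected, and those that avoid $D$ are dense in it. Hence $R\cup S$ is a full contact set for every $k$-element $S\subset\Sigma\setminus D$. The dimension of $V$ follows from $V=\mathbb Rs_R\oplus\{Ay\mid y\perp J(R)\}$.

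For an arbitrary $k$-element set $S\subset\Sigma$, compactness gives a contact set $Z\supseteq R\cup S$. By the maximality of $k$ we have $Z\cap\Sigma=S$, and we take $v_S=s_Z$. For smaller $S$ take $v_{S'}+v_{S''}$, where $S'$ and $S''$ have $k$ elements and $S'\cap S''=S$. This proves (i).

For (ii) we may assume $|S|=k$. The functions $v_{S\setminus\{t\}}$ provide arbitrary values on $S$. Condition (G3) for $Z$ provides elements of $V$ with zero values and arbitrary gradients on $S$. □

An $r$-dimensional space of smooth functions on a curve is an *extended Chebyshev space of order three* [10] if each nonzero element has at most $r-1$ zeros, counted with multiplicity up to three. Thus a simple zero counts once, a double zero twice, and any higher zero three times.

**Theorem 4** *Suppose the feasible set is bounded and the uniform dual pricing property holds. Let $\Sigma$ be the interior of an $m$-dimensional component of $I$, and suppose $\Sigma$ is not contained in a contact set. Let $k$ be the largest number of indices in $\Sigma$ that are active at one feasible point.*

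*(a) If $m\ge2$, then $k\le1$.*

*(b) If $m=1$ and $k\ge1$, then the subspace $V\subseteq U$ of Lemma 4 is a $(2k+1)$-dimensional extended Chebyshev space of order three on $\Sigma$.*

**Proof:** (a) Suppose $k\ge2$. Choose distinct points $t_1,\dots,t_{k-1}\in\Sigma\setminus D$ with disjoint neighborhoods $O_i\subset\Sigma$. Let $O_1$ be a ball centered at $t_1=0$ whose closure lies in a chart. Since $D$ is countable, there are arbitrarily small $\rho>0$ for which the circle $\omega(\theta)=\rho(\cos\theta,\sin\theta,0,\dots,0)$ avoids $D$. The sets
$$S(\theta)=\{\omega(\theta),-\omega(\theta),t_2,\dots,t_{k-1}\},\qquad0\le\theta\le\pi,$$
form a loop that exchanges two points.

*Case 1: $m=2$.* Form an $n\times n$ matrix from a basis of $J(R)$ and the vectors $a,\partial_1a,\partial_2a$ at the points of $S(\theta)$. It is nonsingular for every $\theta$, because $R\cup S(\theta)$ is full. Passing from $\theta=0$ to $\theta=\pi$ exchanges two blocks of three columns. The determinant changes sign, a contradiction.

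*Case 2: $m\ge3$.* We construct a map into real projective space that sends a contractible loop to a noncontractible one.

If $t\in(Z(c)\cap\Sigma)\setminus D$, all optimal measures for $c$ have the same mass at $t$. Indeed, this mass is $c^Ty$, where $Ay$ equals one at $t$ and zero on the rest of $Z(c)$.

Put $c_0=\sum_{i=1}^{k-1}a(t_i)$. By Lemma 4 and (C), every optimal measure for $c_0$ has mass one at each $t_i$. Optimal measures have locally bounded mass as $c$ varies, since $\int s^0d\mu$ is a continuous function of $c$. Their weak limits are again optimal. Hence there is an open ball $N$ about $c_0$ such that, for $c\in N$, every optimal measure has positive mass in each $O_i$. It has at most $k$ support points in $\Sigma$, and therefore one or two in $O_1$.

Let $B$ be the union of the cones $K(Z)$ over the contact sets $Z$ satisfying at least one of the following conditions:

* $Z$ meets $D\cap\Sigma$;
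* $|Z\cap\Sigma|<k$ and $\dim J(Z)\le n-3$.

Since $m\ge3$, all these sets have $\kappa(Z)\le n-3$.

Let $\chi\ge0$ be a continuous function on $I$ that is positive exactly on $O_1$ and is radial there. For $c\in N\setminus B$, the set $Z(c)$ avoids $D\cap\Sigma$. So the measure $\chi\mu$ is the same for all optimal $\mu$. Write $\chi\mu=\alpha\delta_p+\beta\delta_q$ with $p\ne q$, taking $\beta=0$ if there is only one atom. Define
$$h(c)=[\,\alpha-\beta\ :\ \alpha\beta(p-q)\,]\in\mathbb{RP}^m.$$
The vector in brackets is nonzero, and exchanging the atoms only changes its sign. Thus $h$ is well defined.

*The map $h$ is continuous on $N\setminus B$.* Let $c_\nu\to c$ in $N\setminus B$, and let $\mu_\nu$ be optimal for $c_\nu$. Along a subsequence, $\mu_\nu$ converges weakly to an optimal measure $\mu$ for $c$, and $\alpha_\nu,\beta_\nu,p_\nu,q_\nu$ converge to limits $\alpha,\beta,p,q$. Then $\chi\mu=\alpha\delta_p+\beta\delta_q\ne0$. If $\alpha\beta=0$ or $p\ne q$, it follows that $h(c_\nu)\to h(c)$. It remains to exclude a collision, where $\alpha\beta>0$ and $p=q$.

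Suppose a collision occurs, and choose $r\in\Sigma\setminus(D\cup Z(c))$. Removing finitely many points leaves $\Sigma$ connected. By Lemma 3(ii), for large $\nu$ there is a slack $u_\nu$ vanishing on $(Z(c_\nu)\setminus\{q_\nu\})\cup\{r\}$. Along a further subsequence, $u_\nu$ converges to a slack $u$. We have $u(r)=0$ and $u(p)=\lim u_\nu(p_\nu)=0$. Since $q_\nu\to p$,
$$\int u\,d\mu=\lim\int u_\nu\,d\mu_\nu=\lim\mu_\nu(\{q_\nu\})\,u_\nu(q_\nu)=0.$$
So the zero set $Z'$ of $u$ contains $r$ and $supp\,\mu$. By Lemma 3(i), $Z'\setminus\{r\}$ is a contact set. It has fewer than $k$ points in $\Sigma$, and $\dim J(Z'\setminus\{r\})\le n-m-1$. It still contains $supp\,\mu$. Hence $c\in B$, a contradiction. This proves continuity.

Now consider the smooth closed curve
$$c(\theta)=\tfrac12a(\omega(\theta))+\tfrac12a(-\omega(\theta))+\sum_{i=2}^{k-1}a(t_i),\qquad0\le\theta\le\pi.$$
It lies in $N$ if $\rho$ is small. By Lemma 4 and (C), the measure defining $c(\theta)$ is optimal. If $c(\theta)\in K(Z)$, then $Z\supseteq Z(c(\theta))\supseteq S(\theta)$, so $Z\cap\Sigma=S(\theta)$. Therefore $c(\theta)\notin B$. Since $\chi$ is radial,
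$$h(c(\theta))=[\,0:\cos\theta:\sin\theta:0:\dots:0\,].$$
This loop traverses a projective line once, so it is not contractible in $\mathbb{RP}^m$.

However, $c(\theta)$ is contractible in $N\setminus B$. To see this, extend it to a smooth map $f$ from the closed unit disc into $N$, and put $f_y(z)=f(z)+(1-|z|^2)y$ for $y\in\mathbb R^n$. If $f_y$ meets $B$, then $y=(w-f(z))/(1-|z|^2)$ for some $w\in B$ and $|z|<1$. By Lemma 2, these $y$ lie in countably many smooth images of manifolds of dimension at most $n-1$. They form a null set. A small $y$ outside that set gives a disc in $N\setminus B$ bounded by the curve. This contradiction proves (a).

(b) We first show that the evaluations at any $2k+1$ distinct points of $\Sigma$ are independent on $V$. Suppose there is a nontrivial relation. After a change of sign, some coefficient is positive and the set $S$ of points with negative coefficients has at most $k$ elements. Applying the relation to $v_S$ gives a contradiction. Since $\dim V=2k+1$, a nonzero $u\in V$ has at most $2k$ distinct zeros in $\Sigma$.

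Let $M$ be the set of multiple zeros of $u$ in $\Sigma$. If $M$ contains a $k$-element set $S$, then Lemma 4(ii) shows that $u$ is a multiple of $v_S$. Its zeros then count exactly $2k$.

Suppose $|M|<k$. Each zero of multiplicity at least three is a sign change, a local maximum or a local minimum. Replacing $u$ by $-u$ if necessary, assume that among these zeros there are at least as many maxima as minima.

For small $\epsilon>0$, the function $\tilde u=u+\epsilon v_M$ has a zero of multiplicity exactly two at each point of $M$. It also has opposite signs at the ends of each of the following intervals, which can be chosen disjoint from one another and from $M$:

* one interval near each simple zero of $u$;
* one interval near each sign change of multiplicity at least three;
* two intervals near each local maximum of multiplicity at least three.

For the last two items, note that $\tilde u$ is positive immediately beside the zero and negative at fixed nearby points where $u<0$. So $2|M|$ plus the number of intervals is at least the number of zeros of $u$, counted with multiplicity up to three.

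By Lemma 4(ii), choose $w\in V$ with $w=0$ and $w'=1$ on $M$. Adding a small multiple of $w$ to $\tilde u$ splits each double zero in $M$ into two zeros and keeps a zero in each interval. The resulting nonzero function has at most $2k$ distinct zeros. This proves (b). □

An *ovaloid* is a smooth hypersurface of positive Gauss curvature that bounds a convex body.

**Theorem 5** *Let $I$ be connected, without boundary, and of dimension $m\ge1$. Suppose the feasible set is bounded. Then the uniform dual pricing property holds if and only if one of the following is true.*

*(a) $m=1$, and $U$ is an extended Chebyshev space of order three on the circle $I$.*

*(b) $m\ge2$, $n=m+1$, and $t\mapsto a(t)/s^0(t)$ is a diffeomorphism of $I$ onto an ovaloid in $\mathbb R^n$.*

*In particular, if $I$ is not diffeomorphic to a sphere, dual pricing fails for some objective.*

**Proof:** Put $p=a/s^0$. The slack of $x^0+y$ is $s^0(1+y^Tp)$.

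Assume uniform dual pricing and take $\Sigma=I$. Boundary points of the feasible set have nonempty contact sets, so $k\ge1$. In Lemma 4 we must have $R=\emptyset$. Hence $V=U$ and $n=k(m+1)$. If $m=1$, Theorem 4(b) gives (a).

If $m\ge2$, Theorem 4(a) gives $k=1$ and $n=m+1$. By Lemma 4(i), for each $t$ some function $1+y^Tp\ge0$ vanishes only at $t$, with positive definite Hessian. Thus $p$ is injective and maps $I$ into the boundary of the convex hull of $p(I)$. This hull contains the origin in its interior, because $Ay\ge0$ implies $y=0$. By Lemma 4(ii), $p$ is an immersion. By invariance of domain, its image is the whole boundary. The Hessian condition says that the second fundamental form is definite. This proves (b).

For the converse we apply Theorem 2. If $c=0$, the slack $s^0$ satisfies (G1)–(G3). So let $c\ne0$, and let $S\neq\emptyset$ be the support of an optimal measure.

In case (b), an optimal slack $s^0(1+y^Tp)$ defines a supporting hyperplane of the ovaloid. It has a single zero $t$, which is nondegenerate, and $c$ is a positive multiple of $a(t)$. We have $y^Tp(t)=-1$, while $y$ annihilates the tangent space at $p(t)$. So $p(t)$ and the partial derivatives of $p$ at $t$ are independent. The same is then true for $a$, and (G1)–(G3) hold.

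In case (a), the determinant of a basis of $U$ at $n+1$ distinct points never vanishes. Moving these points cyclically around the circle shows that $n$ is even, say $n=2k$. A slack has at most $k$ zeros, so $|S|\le k$.

The values and first derivatives at $k$ points, together with the value at one further point, determine an element of $U$. Hence the values and first derivatives at any $k$ points are independent on $U$. The nonzero function with double zeros at these points has no other zero and has nonzero second derivatives there. It can therefore be taken nonnegative.

Adding two such functions if necessary, we obtain a nondegenerate slack $s$ with zero set $S$. Condition (G1) holds because the optimal measure has support $S$. Condition (G3) follows from the independence just proved and from $U=range(A)\oplus\mathbb Rs$. □

**Remark 3** *The exchange of two points in Case 1 of Theorem 4 is the device familiar from Mairhuber's theorem [11]. It produces no sign change when $m$ is odd, which is why Case 2 is needed. The dimension count in Lemma 2 is of the kind used by di Dio and Schmüdgen [3] for Carathéodory numbers. Properties (i) and (ii) in Lemma 4 are related to the neighborly embeddings of Kalai and Wigderson [9] and the totally skew embeddings of Ghomi and Tabachnikov [5]. Here these properties are derived from dual pricing.*

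## 4 Examples

**Example 1** (Gauss quadrature) Let $I=[0,1]$, $a(t)=(1,t,\dots,t^{2k-1})^T$ and $c=\int_0^1a(t)\,dt$. Suppose $b^{(2k)}<0$. Take for $Ax^*$ the Hermite interpolant of $b$ at the Gauss nodes $t_1,\dots,t_k$. By the remainder formula, the slack is comparable to $\prod(t-t_i)^2$. The Gauss weights are positive and Hermite interpolation is always solvable, so (G1)–(G3) hold. The optimal solution is unique. Dual pricing holds in $C^2(I)$ and, by Remark 2, fails in $C^1(I)$.

**Example 2** (Uniform approximation) Consider best uniform approximation of a smooth function $f$ on $[0,1]$ by polynomials of degree at most $r$, where $r\ge1$ and $f$ is not such a polynomial. The index set consists of two copies of $[0,1]$, and $n=r+2$. The solution is unique.

The vectors $a(t)$ at $r+2$ alternation points span $\mathbb R^n$, and at least one of these points is interior. If (G2) holds, that point is a node, because the error is not constant. Then (G3) fails. By Theorem 3, dual pricing fails for every such $f$, even in $C^\infty(I)$.

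**Example 3** (A boundary node) Theorem 4(a) allows an interior node to be accompanied by boundary indices, and this does occur. Let $I$ be the closed unit ball in $\mathbb R^m$, $m\ge2$. Put $\rho=1-|t|^2$ and
$$U=\{\ell_0+\rho\ell_1\mid\ell_0,\ell_1\text{ affine}\}.$$
Let $b=-1$, and let the columns be a basis of the elements of $U$ with zero integral. Then $n=2m+1$, the feasible set is bounded, and $x=0$ is a Slater point.

For $|\gamma|=1$, the function $g_\gamma=|t-\gamma|^2/\rho=2(1-\gamma^Tt)/\rho-1$ has positive definite Hessian in the open ball. Indeed, its second derivative in a direction $e$ is
$$\frac2\rho\Big|e-\frac{\partial_e\rho}{\rho}(t-\gamma)\Big|^2+\frac{2|t-\gamma|^2|e|^2}{\rho^2}.$$

Let $u=\ell_0+\rho\ell_1\ge0$ be nonzero. If $\ell_0=0$, its zero set is $\partial I$. Otherwise $\ell_0$ is a nonnegative combination of functions $1-\gamma^Tt$ with $|\gamma|=1$, so $u/\rho$ is strictly convex. Then $u$ has at most one interior zero and at most one boundary zero.

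Conversely, let $\ell$ be the tangent affine function of $g_\gamma$ at an interior point $t_0$. Along the segment from $t_0$ to $\gamma$ we have $g_\gamma\to0$, so strict convexity gives $\ell(\gamma)<0$. Hence $|t-\gamma|^2-\rho\ell\in U$ is nondegenerate with zero set $\{t_0,\gamma\}$. Sums of two such functions give the singletons. The value and gradient at $\gamma$ can be prescribed through $\ell_0$, and then those at $t_0$ through $\ell_1$. So (G3) holds for these sets.

The only remaining possibility for a nonzero optimal measure is that it is supported on at least two points of $\partial I$. Its barycenter is then interior to the ball, and the slack proportional to $\rho$ satisfies (G1)–(G3). By Theorem 2, uniform dual pricing holds. The rules supported on $\{t_0,\gamma\}$ are multivariate analogues of the two-point Gauss-Radau rule.

**Example 4** (An unbounded feasible set) Boundedness cannot be dropped from Theorems 4 and 5. On $\mathbb R^2$ with coordinates $(t,v)$, put
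$$w=1+t^4+v^2,\qquad a=(1,t,t^2,t^3,v,tv)^T/w,\qquad b=-1.$$
Add a point at infinity, using the chart $z\in\mathbb R^2$ given by $t=r\cos\theta$ and $v=r^2\sin\theta$, where $r=e^{1/|z|}$ and $\theta=\arg z$. The index set becomes a 2-sphere, and $a$ extends smoothly by $a(\infty)=0$. The point $x=0$ is a Slater point.

If the optimal value is finite, then $c$ is the vector of moments $1,t,t^2,t^3,v,tv$ of a measure on $\mathbb R^2$. Suppose its $t$-marginal has at least two support points. The two-point Gauss rule, with nodes $t_1\ne t_2$, matches the first four moments. Two linear equations then determine $v_1,v_2$ matching the last two. If $\ell$ is affine with $\ell(t_i)=v_i$, then
$$\frac{(t-t_1)^2(t-t_2)^2+(v-\ell(t))^2}{w}$$
is a nondegenerate slack with the two nodes $(t_i,v_i)$.

The six values and derivatives at the nodes determine $Ay$. If they all vanish, the $v$-derivatives force the coefficients of $v$ and $tv$ to vanish, and the remaining cubic has two double zeros. So (G1)–(G3) hold.

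In the remaining cases, either $c=0$, or $c$ is a positive multiple of one vector $a(t_1,v_1)$. In the first case we use the slack $1$. In the second we use the average of two of the above slacks whose only common node is $(t_1,v_1)$. Uniform dual pricing therefore holds, although $m=2$ and $k\ge2$.

## 5 Conclusions

For smooth programs with a Slater point and a nonempty bounded optimal set, dual pricing under smooth perturbations is decided by conditions (G1)–(G3) on a single slack. When it holds, it holds on a whole $C^2$ ball of perturbations.

Requiring the property for every objective is very restrictive when the feasible set is bounded. On a connected index set of dimension at least two, at most one interior index can be active at a time. On a closed connected manifold of positive dimension, the only possibilities are extended Chebyshev spaces of order three and ovaloids.

For index sets with boundary or with several components, Theorem 4 gives necessary conditions but not a complete list. We have not classified systems with unbounded feasible sets. Examples 3 and 4 show that new systems appear when a boundary or an unbounded feasible set is allowed.
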